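# Elongation of Curvature-Bounded Paths through Waypoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which lengths are attained by planar paths of curvature at most one that visit given waypoints in order, the heading at each waypoint being either prescribed or free. Without intermediate waypoints, the set of attainable lengths is known to have at most one gap. It is shown that with $n$ intermediate waypoints the largest possible number of gaps is exactly $2^{\lceil n/2\rceil}$, attained when prescribed and free headings alternate. In addition, there are at most $2^h$ gaps, where $h$ counts the free waypoints at which the waypoint polygon has an angle smaller than $\arccos(7/9)\approx 38.9^\circ$, and this bound is attained as well. For closed tours through free waypoints, the answer depends on parity. The bound $2^h$ holds whenever the number of waypoints is odd, whereas tours with an even number of waypoints and $h=0$ can have arbitrarily many gaps.

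**Keywords:** Dubins vehicle, curvature-bounded path, path elongation, waypoints

## 1 Introduction

A vehicle that moves forward at constant speed with a bounded turn rate is called a Dubins vehicle. It can adjust its arrival time only by changing the length of its path. The shortest paths between two oriented points were determined by Dubins [1]. Shortest paths through intermediate waypoints have been studied by Goaoc, Kim, and Lazard [2], Chen and Shima [3], and Kaya [4], among others.

A mission with a fixed arrival time requires a path of an expected length rather than a shortest one. Ding, Xin, and Chen [5] found that, when the final heading is free, an interval of lengths above the minimum can be unattainable. Chen, Wang, and Lu [6] treated two oriented endpoints, showed that there is at most one such gap, and applied this to formation flight. Rao and Tripathy [7] realized the attainable lengths with three circular arcs of variable radii.

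The gap is caused by a homotopy class of paths of bounded length. Such classes were discovered by Dubins [8] and characterized by Saldanha and Zühlke [9] and by Ayala and Rubinstein [10].

The works [5–10] concern two endpoints. However, a mission usually has waypoints on the way, and a patrol is a closed tour to be flown with a given period. It does not seem to have been asked how many gaps can then occur. The question does not reduce to the two-point case, because a free heading couples the two adjacent parts of the path.

In this paper, it is first proven that a route with $n$ intermediate waypoints has at most $\min\{2^h,2^{\lceil n/2\rceil}\}$ gaps. Here $h$ counts the free waypoints with an angle smaller than $\arccos(7/9)$. A tour through an odd number of free waypoints has at most $2^h$ gaps (cf. Proposition 1). Thus, when $h=0$, the one-gap property of [6] holds for all routes and all odd tours. Both bounds for routes are attained (cf. Proposition 2). For even tours there is no bound in terms of $h$ (cf. Proposition 3).

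That a sharp turn can be rounded in two directions is familiar from [2], where consecutive waypoints are at least four turning radii apart. At that spacing there are no gaps.

Section 2 fixes the notation, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

## 2 Definitions and Notations

We identify the plane with $\mathbb C$ and take the minimum turning radius to be $1$.

**Definition 1.** A *path* of length $s$ is a curve $\gamma:[0,s]\to\mathbb C$ with $\gamma'=e^{i\theta}$, where the *heading* $\theta$ is $1$-Lipschitz. It has *parallel tangents* if two of its tangent vectors are opposite.

**Definition 2.** A waypoint is *oriented* if its heading is prescribed, and *free* otherwise. A *route* is a sequence of $n+2$ waypoints of either kind, of which $n$ are intermediate. A *tour* is a cyclic sequence of $n\ge2$ free waypoints, and is *odd* or *even* according to the parity of $n$. Consecutive waypoints have distinct positions.

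**Definition 3.** A path is *admissible* for a route if it runs from the first waypoint to the last, visiting the others in order and respecting the prescribed headings. For a tour, it must visit the waypoints in order and return to its initial position and heading. The part between two consecutive waypoints is a *leg*.

**Definition 4.** The set of lengths of admissible paths is denoted by $\Lambda$. A *gap* is a bounded component of $\mathbb R\setminus\Lambda$.

**Definition 5.** A free waypoint with two neighbours is *sharp* if the segments joining it to them form an angle smaller than $\arccos(7/9)$. The number of sharp waypoints is denoted by $h$.

Denote by $\mathrm L_a$ and $\mathrm R_a$ the left- and right-turning arcs of radius $1$ and length $a$, by C an arc of either kind, and by S a segment.

**Remark 1** (Dubins [1]). Every shortest path between two oriented points is of type CSC or CCC, where pieces may have length zero.

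By the Arzelà–Ascoli theorem, paths with bounded lengths and initial points have a subsequence converging in $C^1$. All limits of paths below are taken in this sense.

## 3 Elongation through Waypoints

### 3.1 Elongation of a Single Leg

**Lemma 1** (Ayala [11]; see also [6]). *If a leg of length $s$ has parallel tangents, then every length in $[s,\infty)$ is attained with the same endpoints and end headings.*

Indeed, one inserts two equal segments at the points with opposite tangents.

Following [9], a leg without parallel tangents is called *condensed*. Its heading ranges over an interval $[\theta_-,\theta_+]$ of length less than $\pi$. Place its endpoints at $0$ and $d>0$. Since $d=\int e^{i\theta}$, we can normalize $\theta$ so that $0\in[\theta_-,\theta_+]$. The initial and final values $\alpha,\beta\in(-\pi,\pi)$ of $\theta$ are the *end angles* of the leg.

For any $\alpha,\beta\in(-\pi,\pi)$ with $|\alpha-\beta|<\pi$, set
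$$\sigma=\frac{\alpha+\beta}2,\qquad \delta=\frac{|\alpha-\beta|}2,\qquad re^{i\rho}=d+2\sin\delta\,e^{i\sigma}\quad(r>0,\ |\rho|<\pi),\qquad \chi=\rho-\sigma .$$
If $r<4$, set also
$$\omega=\arcsin(r/4),\qquad \Delta=\omega-\delta-|\chi|,\qquad \ell^*=4\omega-2\delta .$$

The existence criteria in Lemma 2 and Lemma 3(1) are essentially those of [9, 10], and $\ell^*$ plays the role of $\ell_1$ in [6]. We include a proof because a quantitative form is needed.

**Lemma 2.** *Fix $d,\alpha,\beta$.*

1. *If $r\ge4$ and a condensed leg has length $s$, then every length in $[s,\infty)$ is attained with the same endpoints and end headings.*
2. *If $r<4$, a condensed leg exists if and only if $\Delta\ge0$. The lengths of condensed legs then form an interval containing $\ell^*$.*
3. *In case (2), all these lengths are $\ell^*+O(\sqrt\Delta)$, uniformly for $r$ in compact subsets of $(0,4)$.*

Proof. Push arc length forward by $\theta$. The heading is $1$-Lipschitz, takes every value in $[\theta_-,\theta_+]$, and takes the interior values outside $[\sigma-\delta,\sigma+\delta]$ at least twice. Hence the resulting measure equals
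$$\left(2\cdot\mathbf 1_{[\theta_-,\theta_+]}-\mathbf 1_{[\sigma-\delta,\sigma+\delta]}\right)d\theta+\nu$$
for some measure $\nu\ge0$ on $[\theta_-,\theta_+]$. Writing $|\nu|$ for its mass, we obtain
$$z:=re^{i\rho}-2\int_{\theta_-}^{\theta_+}e^{i\theta}d\theta=\int e^{i\theta}d\nu,\qquad s=2(\theta_+-\theta_-)-2\delta+|\nu|. \tag{1}$$

Conversely, suppose that $[\theta_-,\theta_+]$ contains $\alpha,\beta$ and that $\nu$ satisfies (1). By Carathéodory's theorem, we may take $\nu$ finitely supported. If $\alpha\le\beta$, take the CCC-path whose heading runs $\alpha\to\theta_-\to\theta_+\to\beta$, and otherwise exchange $\theta_-$ and $\theta_+$. Inserting the segments prescribed by $\nu$ gives a leg of length $s$.

By (1), $\rho\in[\theta_-,\theta_+]$. Put $u=\theta_+-\rho$ and $v=\rho-\theta_-$, and assume by symmetry that $v\le u$. A measure $\nu$ exists exactly when $z$ lies in the sector spanned by $e^{i\theta_\pm}$, that is, when $r\sin v\ge2-2\cos(u+v)$. Apart from the straight case $u=v=0$, this reads
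$$\frac r4\ge G(u,v):=\frac{\sin^2\frac{u+v}2}{\sin v}=\sin u+\frac{\sin^2\frac{u-v}2}{\sin v}. \tag{2}$$
For fixed $(u,v)$ the possible measures form a convex set. The lengths therefore form an interval, whose minimum $2(u+v)-2\delta+|z|$ is continuous in $(u,v)$.

For $v<u$ we have $\partial_v\log G=\cot\frac{u+v}2-\cot v<0$. Moreover, $G(u,u)=\sin u$ and $G(u,\pi-u)\ge1$. Increase $v$ until $v=u$ or $u+v=\pi$, which preserves (2). In the first case, go on to increase $u=v$ together as long as (2) holds and $u\le\pi/2$.

If $r\ge4$, this process reaches $u+v=\pi$, and Lemma 1 gives statement (1). If $r<4$, it ends at $u=v=\omega$. There $z=0$, and $\nu=0$ gives a CCC-path of length $\ell^*$. The interval $[\rho-\omega,\rho+\omega]$ contains $\alpha,\beta$ exactly when $\Delta\ge0$, which proves statement (2).

In the latter case, the original pair satisfies $\omega-\Delta\le u\le\omega$, so (2) gives $\sin^2\frac{u-v}2\le\Delta$. Hence $\omega-v$, $|z|$, and $|\nu|\le|z|/\cos\omega$ are all $O(\sqrt\Delta)$, completing the proof. □

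Let $D=D(d)$ be the set of pairs $(\alpha,\beta)$ with $r<4$ and $\Delta\ge0$. Taking limits of the CCC-paths above gives the following fact.

**Remark 2.** The function $\ell^*$ extends continuously to $\overline D$. On $\overline D\setminus D$ we have $\omega=\pi/2$, so there $\ell^*$ is the length of a leg with parallel tangents.

A set $B\subset\mathbb R^2$ is *order-convex* if $x,x''\in B$ and $x\le x'\le x''$ coordinatewise imply $x'\in B$.

**Lemma 3.**

1. *Near each of its points, $D$ is defined by the two inequalities $|d\pm i(e^{i\alpha}+e^{i\beta})|\ge2$. They say that the left turning circle at either end does not overlap the right turning circle at the other end.*
2. *If $d\ge4$, then $D$ is empty.*
3. *If $d<4$, then $D$ is a relatively open subset of a compact, connected, order-convex set $B$. If $d\le2$, then $B$ is convex.*

Proof. The conditions $r<4$ and $\delta+|\chi|<\pi/2$ are open and hold on $D$. Under them, the identity $re^{i\chi}=de^{-i\sigma}+2\sin\delta$ gives
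$$4r\big(\sin\omega-\sin(\omega-\Delta)\big)=d^2-4\sin^2\delta-4d\cos\delta\,|\sin\sigma|=\min_\pm|d\pm i(e^{i\alpha}+e^{i\beta})|^2-4. \tag{3}$$
This proves statement (1).

On $D$ we have $\cos\chi\ge\cos(\omega-\delta)$. The same identity then yields
$$d\cos\sigma\ge2\sin(2\omega-\delta)>0,\qquad d^2\le16-12\sin^2\delta-16\cos\omega\cos\delta\cos(\omega-\delta).$$
In particular $d<4$, which is statement (2). With $m=d^2/4-1$, these inequalities and (3) show that on $D$
$$|\sigma|<\frac\pi2,\qquad -1\le m\sec^2\delta<3,\qquad |\sin\sigma|\le S(\delta):=\frac{m\sec\delta+\cos\delta}d .$$
Define $\bar\delta\in(0,\pi/2]$ by $\cos^2\bar\delta=\max\{-m,m/3\}$. Then $\delta\le\bar\delta$ on $D$, strictly if $d\ge2$.

A direct computation gives
$$d^2(1-S^2-S'^2)=4-(m\sec^2\delta-1)^2 .$$
Hence $\Sigma=\arcsin S$ is defined and nonnegative on $[0,\bar\delta]$, and $|\Sigma'|<1$ on $[0,\bar\delta)$. Extend $\Sigma$ beyond $\bar\delta$ with slope $-1$, and put
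$$B=\{(\alpha,\beta):|\sigma|\le\Sigma(\delta)\}.$$
This set is compact, is connected, and contains $D$. It is order-convex because $\Sigma(\delta)+\sigma$ is nondecreasing, and $\Sigma(\delta)-\sigma$ is nonincreasing, in each of $\alpha,\beta$.

Points of $B$ near a point of $D$ satisfy $\delta\le\bar\delta$. For $d>2$ this holds by continuity, and for $d\le2$ because $\Sigma(\bar\delta)=0$. By (3), such points belong to $D$.

Finally, if $d\le2$, then $\Sigma''\cos\Sigma\le S''+S=2m\sec^3\delta/d\le0$. Since $\Sigma'(0)=0$, the set $B$ is convex. □

The next lemma is responsible for the exponent $\lceil n/2\rceil$. Set $w=\arccos(1/3)$, so that
$$\tan w=2\sqrt2,\qquad \tan(w/2)=1/\sqrt2,\qquad \pi-2w=\arccos(7/9).$$

**Lemma 4.**

1. *On $D$ we have $|\alpha|,|\beta|<\pi-w$. If $d\le2$, then $|\alpha|,|\beta|<\pi/2$.*
2. *For any real $\alpha_0,\beta_0$, the set $D$ meets at most two of the four quadrants $\{\pm(\alpha-\alpha_0)>w,\ \pm(\beta-\beta_0)>w\}$.*

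Proof. Let $M=\bar\delta+\Sigma(\bar\delta)$ and $\bar\sigma=\max\Sigma$. On $D$ we have $\max\{|\alpha|,|\beta|\}=|\sigma|+\delta\le M$, strictly if $d\ge2$. If $d\le2$, then $M=\arcsin(d/2)$.

If $d>2$, then $d^2=4+12\cos^2\bar\delta$ and $S(\bar\delta)=4\cos\bar\delta/d$. It follows that
$$\tan\Sigma(\bar\delta)\,\tan\bar\delta=2,\qquad M=\pi-\arctan\left(\tan\bar\delta+2\cot\bar\delta\right)\le\pi-w. \tag{4}$$
This proves statement (1). We next show that
$$\max\{\bar\sigma,\bar\delta\}>w\quad\Longrightarrow\quad\min\{\bar\sigma,\bar\delta\}<w/2\ \text{ and }\ M<3w/2. \tag{5}$$
If $d\le2$, this holds because $\bar\sigma\le\pi/6$ and $M\le\pi/2$. If $d>2$, then $S$ is convex as a function of $\cos\delta$, so $\sin\bar\sigma=\max\{d/4,S(\bar\delta)\}$. There are two cases.

- Suppose $\bar\delta>w$. Then $d/4<1/\sqrt3=\sin(w/2)$, and (4) gives $\Sigma(\bar\delta)<w/2$. Thus $\bar\sigma<w/2$.
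- Suppose $\bar\delta\le w<\bar\sigma$. Then $d^2\le16\cos\bar\delta$, so $\bar\sigma=\Sigma(\bar\delta)$, and (4) gives $\bar\delta<w/2$.

In both cases $\bar\delta\notin[w/2,w]$. By (4), $M$ equals $3w/2$ at the ends of this interval and is smaller outside it. This proves (5).

Now suppose that $D$ meets three quadrants. Two of them are opposite, so $\max\{\bar\sigma,\bar\delta\}>w$ and $M<3w/2$. Both signs of $\alpha-\alpha_0$ occur, so $|\alpha_0|<M-w<w/2$, and likewise $|\beta_0|<w/2$.

Thus, in every quadrant, $\alpha$ and $\beta$ have the signs of that quadrant and exceed $w/2$ in modulus. One of the three quadrants has equal signs, which gives $\bar\sigma>w/2$. Another has opposite signs, which gives $\bar\delta>w/2$. This contradicts (5). □

We shall also need the legs near a two-arc path. A leg with the same endpoints as $\mathrm L_a\mathrm R_b$ has *deviations* $(x,y)$ if its initial and final headings differ from those of that path by $x$ and $-y$. For $\mathrm R_a\mathrm L_b$, both signs are reversed.

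**Lemma 5.** *Let $0<a,b<\pi$. There are analytic functions $F_{a,b}$ and $\ell_{a,b}$ near $0$, with $F_{a,b}(0)=0$, $F_{a,b}'(0)=\sin a/\sin b$, and $\ell_{a,b}(0)=a+b$, such that the following holds for small $(x,y)$. A condensed leg with deviations $(x,y)$ exists if and only if $y\le F_{a,b}(x)$, and every such leg has length*
$$\ell_{a,b}(x)+O\Big(\sqrt{F_{a,b}(x)-y}\Big).$$
*These statements are locally uniform in $(a,b)$.*

Proof. The path $\mathrm L_a\mathrm R_b$ is the CCC-path of Lemma 2 with $2\omega=\max\{a,b\}$, $2|\chi|=\min\{a,b\}$, and $\Delta=0$. Since $\chi\ne0$, we have $\sigma\neq0$. Hence only one inequality of Lemma 3(1) is active, namely that for the two circles carrying the path. In terms of the deviations, it is
$$\left|2+e^{-ia}(e^{ix}-1)+e^{-ib}(e^{-iy}-1)\right|\ge2. \tag{6}$$
The left side is $2+x\sin a-y\sin b$ to first order, so the implicit function theorem gives $F_{a,b}$.

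When $y=F_{a,b}(x)$, the circles touch and carry a two-arc leg, whose length we call $\ell_{a,b}(x)$. By (3), $\Delta=O(F_{a,b}(x)-y)$. Since $\ell^*$ is locally Lipschitz, Lemma 2(3) completes the proof. □

### 3.2 Elongation along Routes and Odd Tours

Parity enters through the following lemma.

**Lemma 6.** *Let $B_1,\dots,B_N\subset\mathbb R^2$ be compact, connected, and order-convex. Call $(x_0,\dots,x_N)$ a chain if $(x_{j-1},x_j)\in B_j$ for all $j$.*

1. *For any closed intervals $I_0,\dots,I_N$, the chains with all $x_j\in I_j$ form a connected or empty set.*
2. *If $N$ is odd, the chains with $x_N=x_0$ form a connected or empty set.*

Proof. We use the fact that a compact set is connected if it maps continuously onto a connected set with connected fibres. Horizontal and vertical sections of each $B_j$ are intervals. Thus $B_N\cap(\mathbb R\times I_N)$ is connected or empty, and its first projection is a closed interval $I'$.

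Deleting $x_N$ maps the set in (1), with interval fibres, onto the corresponding set for $N-1$ with last interval $I_{N-1}\cap I'$. Statement (1) follows by induction.

For (2), take two chains with end values $(s,s)$ and $(t,t)$, where $s<t$. Choose alternately the larger and the smaller of their coordinates. By order-convexity, the result is again a chain. Since $N$ is odd, this gives chains with end values $(t,s)$ and $(s,t)$.

Let $s\le p\le t$. Applying (1) with $x_0$ fixed gives the end values $(s,p)$ and $(t,p)$. Applying it with $x_N=p$ then gives $(p,p)$. So the possible values of $x_0=x_N$ form an interval, and the fibre over each is connected by (1). □

**Proposition 1.** *A route with $n$ intermediate waypoints has at most $\min\{2^h,2^{\lceil n/2\rceil}\}$ gaps. An odd tour has at most $2^h$ gaps. Any route or tour has at most one gap if all distances between consecutive waypoints are at most $2$, and no gap if one of them is at least $4$.*

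Proof. Call an admissible path *confined* if each leg is condensed and has end angles $(\alpha_j,\beta_j)$ in the corresponding set $D_j$. By Lemmas 1 and 2(1), the length of every other admissible path lies in the unbounded component of $\Lambda$. If some distance is at least $4$, no path is confined, so there is no gap.

For a confined path, put $\tau_j=\beta_j-\alpha_{j+1}$ at each waypoint between two legs, and call $(\tau_j)$ its *type*. We first count the types.

At an oriented waypoint, $\tau_j$ is determined. At a free waypoint, it is congruent modulo $2\pi$ to the turning angle of the waypoint polygon, and $|\tau_j|<2\pi-2w$ by Lemma 4(1). So it has at most two values $\tau$ and $\tau-2\pi$. Two values require $|\pi-\tau|<\pi-2w$, which means that the waypoint is sharp. Hence there are at most $2^h$ types. If all distances are at most $2$, then $|\tau_j|<\pi$ and there is at most one type.

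Suppose that $\tau_j$ takes the values $\tau,\tau-2\pi$ and that $\tau_{j+1}$ takes the values $\tau',\tau'-2\pi$. Then
$$\alpha_{j+1}-(\pi-\tau)=\beta_j\mp\pi,\qquad \beta_{j+1}-(\tau'-\pi)=\alpha_{j+2}\pm\pi,$$
where each sign records the value taken at the corresponding waypoint. Since $|\beta_j|,|\alpha_{j+2}|<\pi-w$, the four combinations place $(\alpha_{j+1},\beta_{j+1})$ in the four quadrants of Lemma 4(2). Thus the pair $(\tau_j,\tau_{j+1})$ always takes at most two values. Grouping the intermediate waypoints in pairs shows that a route has at most $2^{\lceil n/2\rceil}$ types.

It remains to show that the lengths of the confined paths of one type lie in one component of $\Lambda$. Let $K\subset\prod B_j$ consist of the angle vectors with this type and the prescribed headings, and let $H=K\cap\prod D_j$. By Lemma 3, $H$ is open in $K$.

The set $K$ is connected. For routes and odd tours this is Lemma 6, after the $B_j$ are translated to absorb the $\tau_j$. If all distances are at most $2$, then $K$ is convex.

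The function $\lambda=\sum_j\ell_j^*$ is continuous on $\overline H$ and has values in $\Lambda$. By Lemma 2(2), a confined path with angle vector $x$ has its length in the same component of $\Lambda$ as $\lambda(x)$.

Let $s\notin\Lambda$. The set $\{x\in H:\lambda(x)<s\}$ is open in $K$. It is also closed. Indeed, a limit point has $\lambda<s$ because $s\notin\Lambda$, and if it lay outside $H$, then Remark 2 and Lemma 1 would give $s\in\Lambda$. So this set is empty or equal to $K$. Therefore no $s\notin\Lambda$ separates two values of $\lambda$ on $H$, completing the proof. □

The bounds for routes are attained by a sequence of *roundabouts*. The roundabout with small parameter $\phi$ has three waypoints:

- the point $-\sqrt3$, with heading $0$;
- the point $1$, which is free;
- the point $-\sqrt3e^{i\phi}$, with heading $\pi+\phi$.

All four turning circles at its ends touch the unit circle, which can therefore be followed in either direction. This gives the admissible paths
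$$\mathrm R_{\pi/3}\mathrm L_{5\pi/3+\phi}\mathrm R_{\pi/3}\qquad\text{and}\qquad \mathrm L_{\pi/3}\mathrm R_{5\pi/3-\phi}\mathrm L_{\pi/3}. \tag{7}$$

**Lemma 7.** *For every sufficiently small $c>0$ and every $0<\phi<c$, the only lengths not exceeding $7\pi/3+c$ that are attained for the roundabout are $7\pi/3\pm\phi$.*

Proof. For $\phi=0$, the two ends have the same position and opposite headings. There is no LSR- or RSL-path between them. Apart from added full circles, the LSL- and RSR-paths have length $3\pi+2$, and the CCC-paths have length $7\pi/3$ or $11\pi/3$. By Remark 1, the two paths (7) are the only shortest paths.

Take any sequence of admissible paths with $\phi\to0$ whose lengths have upper limit at most $7\pi/3$. A subsequence converges to one of the two shortest paths, say the first. Its legs are then eventually condensed and close to $\mathrm R_{\pi/3}\mathrm L_{5\pi/6}$ and $\mathrm L_{5\pi/6+\phi}\mathrm R_{\pi/3}$.

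Let the heading at the free waypoint be $\pi/2+x$. The two legs have deviations $(0,x)$ and $(x,0)$, so Lemma 5 gives both $x\le0$ and $x\ge0$. Hence $x=0$, and by the same lemma the length is exactly $7\pi/3+\phi$. The second path gives $7\pi/3-\phi$ in the same way. □

**Proposition 2.** *For every $n\ge0$, some route with oriented ends and $n$ intermediate waypoints has exactly $2^{\lceil n/2\rceil}$ gaps. For every $n\ge1$, some route with oriented ends and $n$ intermediate waypoints, all free, has $h=\lceil n/3\rceil$ and exactly $2^h$ gaps.*

Proof. Fix a small $c<1$ as in Lemma 7. Join congruent copies of $h\ge1$ roundabouts end to end, with positive parameters satisfying $\sum\phi_j<c/2$. The joints are oriented, so the lengths of the roundabouts can be chosen independently. The lengths not exceeding $7\pi h/3+c/2$ are therefore exactly
$$7\pi h/3\pm\phi_1\pm\dots\pm\phi_h. \tag{8}$$
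For $\phi_j=2^{j-1}\phi_1$, these $2^h$ numbers are distinct. This gives $2^h$ gaps with $n=2h-1$.

For $n=2h$, including $n=0$, prepend a quarter circle with oriented ends. This leg has $\Delta=0$, so its only attainable length below $\pi$ is $\pi/2$.

For the second assertion, insert a straight segment of length $\eta$ at each joint, and prepend $q\in\{0,1,2\}$ further such segments. Make the endpoints of the segments waypoints, and declare all intermediate waypoints free. Then $n=3h-2+q$, and only the $h$ original free waypoints are sharp. Every number in (8), increased by $(h-1+q)\eta$, is attained.

Let $\eta\to0$, and take a convergent sequence of admissible paths with limiting length $s\le7\pi h/3+c/2$. A path of length $l\le2\pi$ has chord at least $2\sin(l/2)$, as one sees by projecting onto its middle tangent. So each inserted leg either shrinks to a point or tends to a loop of length at least $2\pi$. In the first case, its heading tends to the direction of the segment.

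A loop releases an end heading of at most two roundabouts. Each of these saves less than $2$, because its two chords have total length close to $2+2\sqrt3>7\pi/3-2$. Since $2\pi-4>c$, no loop occurs, and $s$ is one of the numbers (8).

Consequently, for small $\eta$, neither $7\pi h/3+c/2$ nor the midpoint of two consecutive numbers in (8) is attained. This gives at least $2^h$ gaps. In both constructions, Proposition 1 excludes any further gap. □

### 3.3 Elongation along Even Tours

The tours of this subsection are built from two-arc legs close to a pair of quarter circles. The first lemma will show that every nearly shortest admissible path stays close to these legs.

**Lemma 8.** *There are $c_0>0$ and arbitrarily short compact intervals $I$ centred at $\pi/2$ with the following property. Let $a,b\in I$. For any leg of length $s$ with the endpoints of $\mathrm L_a\mathrm R_b$ or $\mathrm R_a\mathrm L_b$, and with deviations $x,y\in(-\pi,\pi]$, put*
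$$E=s-a-b+(1-\cos a)\sin x-(1-\cos b)\sin y .$$
*Then either $E>c_0$, or the leg is condensed and $E\ge(x^2+y^2)/8$.*

Proof. By reflection it suffices to consider $\mathrm L_a\mathrm R_b$. Let $\vartheta\in[0,\pi]$ be the angle between the tangent of the leg and the tangent of $\mathrm L_a\mathrm R_b$ at its junction. Then $\vartheta$ is $1$-Lipschitz and $\int\cos\vartheta=\sin a+\sin b$, so $\psi=\min\vartheta<\pi/2$.

Write the end values of $\vartheta$ as $a-\xi$ and $b-\zeta$. We have
$$s\cos\psi-\sin a-\sin b=\int_0^s(\cos\psi-\cos\vartheta)\ge\left(\int_\psi^{a-\xi}+\int_\psi^{b-\zeta}\right)(\cos\psi-\cos t)\,dt.$$
This rearranges to
$$s-a-b+(1-\cos a)\sin\xi+(1-\cos b)\sin\zeta\ge T_a(\xi)+T_b(\zeta), \tag{9}$$
where
$$T_a(\xi)=\tan\psi-\psi+\sin\xi-\xi+\sin a\,(1-\cos\xi)\sec\psi+\cos a\,\sin\xi\,(\sec\psi-1).$$

Let first $a=b=\pi/2$. Then $\sin\xi=\sin x$ and $\sin\zeta=-\sin y$, so the left side of (9) is $E$. The function $\sin\xi-\xi+1-\cos\xi$ is positive for $0<|\xi|\le\pi/2$. Hence $E\ge0$, with equality only if $\psi=\xi=\zeta=0$ and $s=\pi$. The leg then consists of two quarter circles, and its endpoints force it to be $\mathrm L_{\pi/2}\mathrm R_{\pi/2}$.

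By compactness, if $I$ and $c_0$ are small, every leg with $E\le c_0$ is $C^1$-close to this path. It is then condensed, and $\xi=x$, $\zeta=-y$, and $\psi$ are small. The left side of (9) is again $E$, and
$$T_a(\xi)\ge\psi^3/3+\xi^2/4-|\xi|\psi^2\ge\xi^2/8.$$
The same estimate holds for $T_b(\zeta)$, completing the proof. □

A *word of size $n$* is a sequence $(a_0,\dots,a_n)$ in $I$ with $a_0=a_n=\pi/2$. It defines the path with legs
$$\mathrm L_{a_0}\mathrm R_{a_1},\quad \mathrm R_{a_1}\mathrm L_{a_2},\quad \mathrm L_{a_2}\mathrm R_{a_3},\ \dots$$
The word is *closed* if $n$ is even and this path returns to its initial position and heading. The endpoints of the legs then form a tour. Words are concatenated by identifying the last letter of one with the first letter of the next.

At a waypoint with letter $a$, replace the deviation $x$ by the coordinate $t=\sin a\,\tan(x/2)$. In these coordinates $F_{a,b}$ becomes a map $f_{a,b}(t)=t+O(t^2)$. The *return map* of a word is
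$$\Phi=f_{a_{n-1},a_n}\circ\dots\circ f_{a_0,a_1}.$$
Let $\mathcal G_J$ be the group of $J$-jets $t+c_2t^2+\dots+c_Jt^J$ under composition.

**Lemma 9.** *For every $J\ge3$ there is an even $n$ such that the $J$-jets of the return maps of closed words of size $n$ cover a neighbourhood of the identity in $\mathcal G_J$.*

Proof. Let $\mathcal S\subset\mathcal G_J$ be the semigroup of jets of all words of even size, closed or not. We first prove by induction on $J$ that $\mathcal S=\mathcal G_J$.

*The case $J=3$.* Put $k_a=\cot a$ and $p_a=(\frac12-\cos a)\csc^2a$. After squaring and clearing denominators, equality in (6) shows that $\hat t=f_{a,b}(t)$ satisfies
$$t-\hat t+p_at^2+p_b\hat t^2-(1+k_ak_b)t\hat t+t\hat t\left[\hat t\csc^2b-t\csc^2a+(k_a-k_b)(t\csc a+\hat t\csc b)\right]=O(t^4).$$
The coefficients of $f_{a,b}$ therefore satisfy
$$c_2=p_a+p_b-1-k_ak_b,\qquad c_3-c_2^2=k_aq_b-k_bq_a+V_b-V_a,$$
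where
$$V_a=p_a^2-p_a+k_a^2-k_a\csc a,\qquad q_a=\csc a-k_ap_a=(1+k_a^2)^{3/2}-\tfrac12k_a(1+k_a^2).$$

The map $(c_2,\,c_3-c_2^2)$ is an isomorphism from $\mathcal G_3$ onto $(\mathbb R^2,+)$. The words $(\frac\pi2,a,\frac\pi2)$ give the points $(2p_a-1,0)$, which fill an interval about the origin on the first axis.

For the word $(\frac\pi2,\frac\pi2,a,b,\frac\pi2)$, the second coordinate is twice the signed area of the triangle formed by the points $(k,q)$ belonging to $\frac\pi2,a,b$. Since $d^2q/dk^2=3$ at $k=0$, this area takes all values near zero. Sums of the points so obtained fill $\mathbb R^2$.

*The inductive step.* We use a standard commutator device for semigroups in nilpotent groups (compare [12]). Let $J\ge4$, and suppose that $\mathcal S$ projects onto $\mathcal G_{J-1}$. The jets $t+zt^J$ are central. It suffices to show that the additive semigroup $Z=\{z:t+zt^J\in\mathcal S\}$ is $\mathbb R$.

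Given $y\in\mathbb R$, choose $A,B,A',B'\in\mathcal S$ that agree up to order $J-1$ with $t+t^2$, $t+yt^{J-1}$, and their respective inverses. Then $B\circ A-A\circ B=(J-3)yt^J$. Write $AA'BB'=t+z_0t^J$. The products $B^lA^lB'^lA'^l$ and $A^lB^lA'^lB'^l$ show that
$$z_0\in Z,\qquad lz_0\pm l^2(J-3)y\in Z\quad(l=1,2,\dots).$$
Thus $Z$ contains numbers of both signs. Also $Z-Z=\mathbb R$, so $Z$ is uncountable.

The jet of a word depends rationally on the sines and cosines of its letters. Hence $Z$ is a countable union of semialgebraic sets, and so contains an interval. A semigroup of real numbers that contains an interval and numbers of both signs is $\mathbb R$. This proves $\mathcal S=\mathcal G_J$.

*Fixing the size.* The jets of words of one even size form a compact set. By Baire's theorem, one of these sets has interior. Composing with suitable words shows that every jet has a neighbourhood covered by words of one even size.

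*Closing the path.* For large $l$, the word $(\frac\pi2,\frac\pi2-\frac\pi{2l},\frac\pi2)$ repeated $l$ times is a word $U$ whose path has total turning $\pi$. Given a word $W$ of even size, append one letter $\pi/2$ to obtain $W^+$.

In $W^+W^+$ the second half of the path is a mirror image of the first, so the total turning is zero. The path of $W^+W^+U$ thus carries its initial oriented point to its final one by a half-turn of the plane. Repeating this word twice gives a closed word, with return map
$$\big(\Phi_U\circ(f_{\pi/2,\pi/2}\circ\Phi_W)^2\big)^2,$$
where the squares are compositions. Squaring is a homeomorphism of $\mathcal G_J$, since it sends $c_j$ to $2c_j$ plus a polynomial in the earlier coefficients. The displayed jet is therefore the image of the jet of $\Phi_W$ under a homeomorphism of $\mathcal G_J$, and the lemma follows. □

**Proposition 3.** *For every $g\ge1$, some even tour without sharp waypoints has at least $g$ gaps. Its consecutive distances can be taken arbitrarily close to $2\sqrt2$, and its angles arbitrarily close to $\pi/2$.*

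Proof. The assertions about distances and angles hold for every closed word when $I$ is short. Choose a polynomial $Q$ with
$$Q(k)>0,\qquad Q\big(\pm(k+\tfrac12)\big)<0\qquad(k=1,\dots,g),$$
and let $J\ge\max\{6,\deg Q+3\}$. By Lemma 9, for every small $\varepsilon>0$ there is a closed word, of a size $n$ independent of $\varepsilon$, whose return map has the $J$-jet $t+\varepsilon^{J-2}t^2Q(t/\varepsilon)$.

These words lie in a compact set, so all estimates below are uniform. For bounded $z$,
$$\Phi(\varepsilon z)-\varepsilon z=\varepsilon^J\big(z^2Q(z)+O(\varepsilon)\big). \tag{10}$$

Let $s_0$ be the length of the path of the word. For a path through the same waypoints, let $(-1)^jx_j$ be the change of heading at waypoint $j$, and let $t_j$ be the corresponding coordinate. Leg $j$ has deviations $(x_{j-1},x_j)$. The quantities of Lemma 8 telescope, so a path of length $s$ satisfies
$$\sum_jE_j=s-s_0+\sin x_0-\sin x_n. \tag{11}$$

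Let $L(t)$ be the length of the sequence of two-arc legs with $t_0=t$ and $t_j=f_{a_{j-1},a_j}(t_{j-1})$. Its final heading may differ from its initial one. Since $\Phi'(0)=1$ and $\Phi''(0)\to0$ as $\varepsilon\to0$, Lemma 8 and (11) give
$$L(t)=s_0+\mu t^2+O(t^3),\qquad \tfrac14\le\mu=O(1).$$

For $k=1,\dots,g$, we have $\Phi(\varepsilon k)>\varepsilon k$ by (10). Lemma 5 therefore allows us to replace the last two-arc leg by a leg ending with $t_n=t_0=\varepsilon k$. This gives an admissible path of length $s_0+\mu\varepsilon^2k^2+O(\varepsilon^3)$.

It remains to show that $s_0+\mu\varepsilon^2(k+\frac12)^2\notin\Lambda$ for $k=1,\dots,g$. Suppose that an admissible path has this length. Then $x_n=x_0$, so (11) and Lemma 8 show that all legs are condensed and all $t_j=O(\varepsilon)$.

By Lemma 5, the numbers $\eta_j=f_{a_{j-1},a_j}(t_{j-1})-t_j$ are nonnegative. Each map $f_{a,b}$ has derivative $1+O(\varepsilon)$ in this range, so
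$$\Phi(t_0)-t_0=(1+O(\varepsilon))\sum_j\eta_j\ge0. \tag{12}$$
By (10), each $\eta_j$ is $O(\varepsilon^J)$. By Lemma 5, the length of the path is then
$$L(t_0)+O(\varepsilon^{J/2})=s_0+\mu t_0^2+O(\varepsilon^3).$$
Hence $|t_0|/\varepsilon=k+\frac12+O(\varepsilon)$. Now (10) gives $\Phi(t_0)<t_0$, contradicting (12).

These $g$ unattained lengths are separated by attained ones. Since $\Lambda$ is unbounded, they lie in $g$ different gaps. □

Propositions 1–3 together give the main result.

**Theorem 1.** *For planar paths of curvature at most $1$, the following statements hold.*

1. *The largest number of gaps of a route with $n$ intermediate waypoints, each oriented or free, is exactly $2^{\lceil n/2\rceil}$.*
2. *The largest number of gaps of a route with $h$ sharp waypoints is exactly $2^h$. It is attained with all intermediate waypoints free.*
3. *An odd tour with $h$ sharp waypoints has at most $2^h$ gaps.*
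4. *The number of gaps is unbounded over the even tours with $h=0$.*
5. *A route or tour with more than one gap has all consecutive distances less than $4$, and at least one greater than $2$.*

## 4 Examples

**Example 1.** Consider the second vehicle of Case B in [6]. It starts at $(-2.3376,\,0.2700)$ with heading $0.2919$, and ends at $(0,1)$ with heading $0$. Here $2\delta=0.2919$ and $r\approx2.7366$, so $\ell^*\approx2.7219$. This agrees with the lower end of the gap reported in [6].

**Example 2.** Three roundabouts with parameters $\varepsilon,2\varepsilon,4\varepsilon$ form a route with five intermediate waypoints. For small $\varepsilon$, formula (8) gives eight isolated lengths. Theorem 1 allows only eight gaps, so
$$\Lambda=\{7\pi\pm\varepsilon,\ 7\pi\pm3\varepsilon,\ 7\pi\pm5\varepsilon,\ 7\pi\pm7\varepsilon\}\cup[s_*,\infty)$$
for some $s_*>7\pi+7\varepsilon$. Before time $s_*$, a unit-speed vehicle on this route can arrive at exactly eight instants.

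**Example 3.** Given positive integers $m_1,\dots,m_h$, take roundabouts with $\phi_j=\varepsilon m_j$ and $\varepsilon$ small. By (8), the length $7\pi h/3$ is attainable exactly when the $m_j$ can be split into two groups of equal sum. Thus the existence of a path of an expected length can encode a partition problem, even on a route whose shortest path is explicit.

## 5 Conclusions

The one-gap property of planar curvature-bounded paths extends to all routes and odd tours without sharp waypoints, and fails for even tours. Routes with $n$ intermediate waypoints, each oriented or free, can have $2^{\lceil n/2\rceil}$ gaps and no more.

Three points are not settled here. When all intermediate headings are free, the largest number of gaps has only been placed between $2^{\lceil n/3\rceil}$ and $2^{\lceil n/2\rceil}$. The angle $\arccos(7/9)$ suffices for the bound $2^h$, but is not claimed to be optimal. Finally, the construction of even tours gives no estimate of the number of waypoints needed for $g$ gaps.
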